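\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\tn}[2]{\|#1\|_{\mathrm{top},#2}}
\newcommand{\vn}[2]{\|#1\|_{\mathrm{var},#2}}
\newcommand{\rn}[1]{\|#1\|_{\mathrm{row}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Softmax}{\mathtt{SoftMax}}

\title{The Query Complexity of Goodness-of-Fit Testing,\\ Two-Sample Testing and Learning for Softmax Models}
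\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax model with parameter $A\in\R^{n\times d}$ answers a query $x$ with one sample from the distribution on $n$ classes proportional to $\exp(Ax)$. Gu, Song and Yin determined how many queries distinguish two known softmax models. They left open goodness-of-fit testing and two-sample testing, in which one or both models are unknown. We solve these two problems and the learning problem, calling two models $\epsilon$-far if some input separates their outputs by $\epsilon$ in Hellinger distance. For large weights and $\mathrm{polylog}(n)\le d\le n$, the three query complexities are
\[
\wt\Theta(n^2d+nd/\epsilon^2),\qquad \wt\Theta(n^2d^2+nd/\epsilon^2),\qquad \wt\Theta(n^2d^2+nd^2/\epsilon^2).
\]
Thus verifying a softmax model is quadratic in the number of classes, although verifying a single distribution takes about $\sqrt n$ samples. We also determine the dependence on the energy constraint, up to a factor $n^{o(1)}$. The three upper bounds hold on any set of inputs as long as the temperature can be raised, and they depend at most polylogarithmically on the size of the weights. Without control of the temperature, exponentially many queries can be necessary.
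\end{abstract}

\section{Introduction}\label{sec:intro}

A large language model (LLM) produces each token by sampling from a softmax layer, and its users often see nothing but the samples. They may want to check that a served model is the advertised one \cite{glg25,zpww26}, to compare two services, or to copy a model \cite{tzj+16,cpd+24}. Agreement on typical inputs is a weak guarantee for these purposes, since a modified model may misbehave only on inputs that nobody has tried. This leads to the following question.
\begin{center}
{\it How many sampled outputs are needed to certify a softmax model on all inputs at once?}
\end{center}

We study the question in the model of Gu, Song and Yin \cite{gsy25}. For $A\in\R^{n\times d}$, the model $\Softmax_A$ receives an input $x$ and returns a class $i\in[n]$ with probability proportional to $\exp((Ax)_i)$. Inputs obey an energy constraint $\|x\|_2\le E$. Only the product of $E$ and the size of the weights matters, so we take $E=1$ and let $R$ bound the Euclidean norm of each row of $A$. For two known models, \cite{gsy25} show that binary testing takes $\Theta(\dist(A,B)^{-2})$ queries, where
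\[
\dist(A,B)=\max_x H(\Softmax_A(x),\Softmax_B(x))
\]
and $H$ is the Hellinger distance. Their test repeats the best input. They ask what happens in goodness-of-fit testing, where $B$ is unknown, and in two-sample testing, where both $A$ and $B$ are unknown.

In these problems the best input is unknown too. The models may differ noticeably only on an exponentially small fraction of the inputs, through a class that is exponentially unlikely elsewhere. So it is not clear at first that any number of queries independent of $R$ is enough.

\subsection{Main Result}

We determine the complexity of both testing problems at distance $\epsilon$, and of learning an unknown model to distance $\epsilon$.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]\label{thm:informal-main}
Let $\mathrm{polylog}(n)\le d\le n$ and $R\ge\mathrm{polylog}(n)$. Up to logarithmic factors and a factor $n^{o(1)}$, the query complexities are
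\begin{align*}
\text{goodness-of-fit testing:}\qquad & nd/\epsilon^2+n\min\{R^2,\ nd\},\\
\text{two-sample testing:}\qquad & nd/\epsilon^2+n\min\{R^2/\epsilon^2,\ dR^2,\ nd^2\},\\
\text{learning:}\qquad & nd^2/\epsilon^2+nd\min\{R^2,\ nd\}.
\end{align*}
The factor $n^{o(1)}$ is not needed if $R^2\ge nd$ or $\epsilon\le n^{-1/2}$.
\end{theorem}

At constant $\epsilon$, the cost grows like $R^2$ between $R=\sqrt d$ and $R=\sqrt{nd}$. Throughout this range, two-sample testing costs the same as goodness-of-fit testing. Beyond it, goodness-of-fit testing and learning stop getting harder. Two-sample testing keeps getting harder until $R=d\sqrt n$, where it becomes as hard as learning.

The bounds for large $R$ use just one property of the unit ball: whenever $x$ is an allowed input, so is $tx$ for $0\le t\le1$. Querying $tx$ is the same as querying $x$ at temperature $1/t$. We call such input sets \emph{star-shaped}.

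\begin{theorem}[Informal statement of Theorem~\ref{thm:star}, Proposition~\ref{prop:sphere} and Theorem~\ref{thm:poly}]
On every star-shaped input set, the three problems can be solved with
\[
\wt O(n^2d+nd/\epsilon^2),\qquad \wt O(n^2d^2+nd/\epsilon^2),\qquad \wt O(n^2d^2+nd^2/\epsilon^2)
\]
queries, respectively. The first bound does not depend on $R$, and the other two are polylogarithmic in $R$. On the unit sphere, which is not star-shaped, goodness-of-fit testing can require $e^{\Omega(d)}$ queries. On the unit ball, learning is possible in time $\mathrm{poly}(n,d,1/\epsilon,\log R)$.
\end{theorem}

\subsection{Related Work}

\paragraph{Hypothesis Testing}
For one distribution on $[n]$ and constant accuracy, goodness-of-fit testing takes $\Theta(\sqrt n)$ samples \cite{p08} and two-sample testing takes $\Theta(n^{2/3})$ samples \cite{cdvv14}. Levi, Ron and Rubinfeld \cite{lrr13} test collections of distributions, with the distance averaged over the collection. Without structure, a worst-case guarantee requires sampling every member of the collection. The model and the distance used here come from \cite{gsy25}. That paper also shows that, for a fixed direction $M$ and $\epsilon\to0$, the distance between $A$ and $A+\epsilon M$ is governed by $\nu=\max_x\Var_{\Softmax_A(x)}(Mx)$. Our Theorem~\ref{thm:structure} is a non-asymptotic counterpart in which the variance is restricted to likely classes.

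\paragraph{Auditing and Extraction}
Tram\`er et al.\ \cite{tzj+16} and Carlini et al.\ \cite{cpd+24} extract softmax layers through prediction interfaces, with the strongest attacks using returned probabilities or logit biases. Gao, Liang and Guestrin \cite{glg25} test equality of LLMs on a given prompt distribution. Zhang et al.\ \cite{zpww26} analyze an equality test at a fixed prompt. The closest guarantee to ours is that of Chierichetti et al.\ \cite{cgk+26}. They learn one vector of $n$ logits so that its softmax distribution is accurate on every subset of the classes, using $\Theta(n\log n/\epsilon^2)$ subset queries. There the learner can isolate any two classes. Here the geometry of $A$ decides which classes can be compared, and this causes the quadratic dependence on $n$.

\paragraph{Experimental Design and Logistic Bandits}
Active learning for multinomial logistic regression is studied in \cite{ckns15,cb23}, with the loss averaged over inputs. Design-based guarantees for the logistic model typically need a warm-up phase whose length can be exponential in $R$ \cite{jjmn21}. Mason, Jun and Jain \cite{mjj22} shorten this phase. They also note that, in one dimension, a halving procedure finds the scale of the parameter with logarithmically many samples. Our annealing step is a multivariate, multiclass form of that idea. Our use of mutual information to bound the time needed to find a good input is in the spirit of the lower bounds for ridge bandits in \cite{rhjr24}. Other borrowed tools are credited where they are used. To our knowledge, no earlier work determines the complexity of any of the three problems in Theorem~\ref{thm:informal-main}.

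\paragraph{Roadmap.}
Section~\ref{sec:preli} sets up notation and defines the problems. Section~\ref{sec:star} treats general input sets. Section~\ref{sec:ball} proves the matching bounds under the energy constraint. Section~\ref{sec:discussion} comments on the results, and Section~\ref{sec:conclusion} lists open problems. Deferred proofs are in Appendix~\ref{sec:missing}.

\section{Preliminaries}\label{sec:preli}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:info} collects facts from information theory. Section~\ref{sec:model} defines the model, and Section~\ref{sec:problems} defines the three problems.

\subsection{Notation}\label{sec:notation}

Throughout, $n\ge3$, $R\ge1$ and $0<\epsilon<1$. Logarithms are natural. The letters $K$ and $c$ denote large and small positive absolute constants, which may change from line to line. The notation $\wt O$ and $\wt\Theta$ hides powers of $\log(ndR/\epsilon)$, and of the logarithms of the other accuracy parameters in a statement. We set
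\[
G=\lceil20\log n\rceil,\qquad \gamma_0=\frac1{10G}.
\]
The $i$-th row of a matrix $\Delta$ is $\Delta_i$. We write $\|\Delta\|_{2\to\infty}=\max_i\|\Delta_i\|_2$ and $\rn{\Delta}=\max_{i,j}\|\Delta_i-\Delta_j\|_2$. We identify $\R^{n\times d}$ with $\R^{nd}$ when convenient.

\subsection{Information Theory}\label{sec:info}

For distributions $P=(p_i)$ and $Q=(q_i)$, let
\[
\TV(P,Q)=\frac12\sum_i|p_i-q_i|,\quad H^2(P,Q)=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2,\quad \KL(P\|Q)=\sum_ip_i\log\frac{p_i}{q_i}.
\]
We use the following standard facts \cite{pw25}.
\begin{itemize}
\item $\TV\le\sqrt2H$, and $\TV\le\sqrt{\KL/2}$ (Pinsker's inequality).
\item (Chain rule.) Run an adaptive algorithm, possibly with a stopping rule, on two models. The KL divergence between its transcripts is the expectation, under the first model, of the sum of the KL divergences at the queried inputs. The transcript includes the random seed.
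\item (Fano's inequality.) If an event about $(X,Y)$ has probability at most $q$ under the product of the marginals, then it has probability at most $(I(X;Y)+\log2)/\log(1/q)$ under the joint law.
\end{itemize}

\begin{lemma}\label{lem:basic}
Let $P$ be a distribution on $[n]$ with full support.
\begin{enumerate}
\item[(a)] If $z\in\R^n$ and $P_t(i)\propto p_ie^{tz_i}$, then $H(P_0,P_1)\le\max_{t\in[0,1]}\Var_{P_t}(z)^{1/2}$.
\item[(b)] If $Q$ is obtained from $P$ by adding $z\in\R$ to the logit of class $i$, then
\[
\KL(P\|Q)\le p_i(e^z-1-z)\qquad\text{and}\qquad \KL(P\|Q)\le\max\{p_i,q_i\}\,z^2/2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), integrate $\frac{\mathrm d}{\mathrm dt}\sqrt{P_t(i)}=\frac12\sqrt{P_t(i)}\,(z_i-\E_{P_t}z)$. For (b), let $\psi(t)=\log(1-p_i+p_ie^t)$, so that $\KL(P\|Q)=\psi(z)-z\psi'(0)$. The first bound follows from $\log(1+u)\le u$. The second holds because $\psi''\le\psi'$ and $\psi'$ moves monotonically from $p_i$ to $q_i$.
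\end{proof}

\subsection{Softmax Model}\label{sec:model}

\begin{definition}[Softmax model \cite{gsy25}]
Let $\X$ be a known compact subset of the unit ball of $\R^d$. On input $x\in\X$, the model $\Softmax_A$ returns an independent sample from the distribution $p^A(x)$ given by $p_i^A(x)=e^{(Ax)_i}/\sum_je^{(Ax)_j}$. We set $\dist(A,B)=\max_{x\in\X}H(p^A(x),p^B(x))$.
\end{definition}

Lemma~\ref{lem:basic}(a) gives $\dist(A,B)\le\rn{A-B}$. The \emph{gap} of class $i$ at input $x$ is
\[
g_i^A(x)=\max_j(Ax)_j-(Ax)_i.
\]
We have $g_i^A(tx)=tg_i^A(x)$ for $t\ge0$, and $p_i^A(x)\ge e^{-g_i^A(x)}/n$. For fixed $x$, let $Z(s)=\sum_ie^{-sg_i^A(x)}$. Since $Z\ge1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
Z(s)\le n^{1-s/s'}Z(s')\qquad\text{for }0<s\le s'.
\end{equation}

\subsection{Hypothesis Testing and Learning}\label{sec:problems}

\begin{definition}
Assume $\|A\|_{2\to\infty},\|B\|_{2\to\infty}\le R$.
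\begin{itemize}
\item In \emph{goodness-of-fit testing}, the algorithm knows $A$ and queries $\Softmax_B$. It must accept if $\dist(A,B)=0$ and reject if $\dist(A,B)\ge\epsilon$.
\item In \emph{two-sample testing}, the goal is the same, but both models are unknown and can be queried.
\item In \emph{learning}, the algorithm queries $\Softmax_A$ and must output a matrix $\wh A$ with $\dist(A,\wh A)\le\epsilon$.
\end{itemize}
The query complexity is the least number of adaptive queries that gives success probability $2/3$ on every instance.
\end{definition}

Some of our subroutines make a random number of queries, and we bound its mean. Our algorithms succeed with probability $0.9$, so Markov's inequality allows us to cut them off at a constant multiple of that bound.

\section{General Input Sets}\label{sec:star}

Section~\ref{sec:star:general} bounds the distance between two models by quantities that are linear in their difference. Section~\ref{sec:star:lower} shows that control of the temperature is necessary. Section~\ref{sec:star:upper} gives the algorithms. Except in Section~\ref{sec:star:lower}, the set $\X$ is star-shaped.

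\subsection{General Result}\label{sec:star:general}

We use two seminorms. The first compares only classes that are near the top.

\begin{definition}[Top seminorm and references]
Let
\[
\tn{\Delta}{A}=\max\{|(\Delta x)_i-(\Delta x)_j|:\ x\in\X,\ g_i^A(x)\le1,\ g_j^A(x)\le1\}.
\]
A matrix $C$ is a \emph{reference} for $A$ if $\tn{C-A}{A}\le\gamma_0$.
\end{definition}

Note that $\tn{\Delta}{A}\le\rn{\Delta}$. Raising the temperature brings any class near the top, so this seminorm controls all classes.

\begin{lemma}\label{lem:rescale}
Fix $x\in\X$. Write $g_i=g_i^A(x)$, choose $i_0$ with $g_{i_0}=0$, and let $z_i=(\Delta x)_i-(\Delta x)_{i_0}$. Then
\begin{equation}\label{eq:rescale}
|z_i|\le\tn{\Delta}{A}\max\{1,g_i\}\qquad\text{for all }i.
\end{equation}
If $\tn{\Delta}{A}\le\gamma_0$ and $B=A+\Delta$, then:
\begin{enumerate}
\item[(a)] $p_i^B(x)/p_i^A(x)\in[1/2,2]$ whenever $g_i\le G$;
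\item[(b)] $p_i^A(x),p_i^B(x)\le e^{-g_i/2}\le n^{-10}$ whenever $g_i>G$;
\item[(c)] $\dist(A,B)\le KG\tn{\Delta}{A}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Eq.~\eqref{eq:rescale} is the definition applied at $x/\max\{1,g_i\}$. The two distributions have unnormalized weights $e^{-g_i}$ and $e^{-g_i+z_i}$, and both normalizing sums are at least $1$. This gives (b). The weights with $g_i>G$ total at most $n^{-9}$ in either sum. Every other weight changes by a factor in $[e^{-0.1},e^{0.1}]$. Hence the ratio of the sums lies in $[e^{-0.2},e^{0.2}]$, which gives (a). Finally, apply (b) to $A+t\Delta$ for $t\in[0,1]$. Together with Eq.~\eqref{eq:rescale}, it bounds the second moment of $z$ under $p^{A+t\Delta}(x)$ by $KG^2\tn{\Delta}{A}^2$. Lemma~\ref{lem:basic}(a) gives (c).
\end{proof}

The second seminorm is a truncated form of the quantity $\sqrt\nu$ of \cite{gsy25}.

\begin{definition}[Heavy classes and the variance seminorm]
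Fix a matrix $C$. Class $i$ is \emph{heavy} at $x$ if $p_i^C(x)\ge1/(100n)$. Let $w_i(x)=p_i^C(x)$ for heavy classes and $w_i(x)=0$ for the others. Define
\[
V_x(z)=\min_{m\in\R}\sum_iw_i(x)(z_i-m)^2,\qquad \vn{\Delta}{C}=\sup_{x\in\X}V_x(\Delta x)^{1/2}.
\]
A \emph{contrast} at $x$ is a vector $f$ supported on the heavy classes with $\sum_if_i=0$ and $\sum_if_i^2/w_i(x)\le1$.
\end{definition}

By Cauchy--Schwarz, every contrast has $\|f\|_1\le1$, and $V_x(z)^{1/2}$ is the maximum of $\langle f,z\rangle$ over contrasts at $x$. If $C$ is a reference for $A$, then Lemma~\ref{lem:rescale}(a,b) gives
\begin{equation}\label{eq:ref}
p_i^A(x)\ge\frac{w_i(x)}2\ \text{ for all }i,\qquad\quad w_i(x)\ge\frac{p_i^A(x)}2\ \text{ whenever }p_i^A(x)\ge\frac1{50n}.
\end{equation}

At a single input, discarding the classes that are not heavy can remove almost all of the variance. The next theorem shows that little is lost once all temperatures are taken into account.

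\begin{theorem}\label{thm:structure}
Let $C$ be a reference for $A$. Every $\Delta$ satisfies
\[
\tn{\Delta}{A}\le4\sqrt n\,\vn{\Delta}{C}.
\]
If $\tn{\Delta}{A}\le\gamma_0$, then also
\[
\dist(A,A+\Delta)\le KG^2\,\vn{\Delta}{C}.
\]
\end{theorem}
\begin{proof}
Let $\alpha=\vn{\Delta}{C}$. Fix $x\in\X$, and write $z=\Delta x$ and $g_i=g_i^A(x)$. If $g_i,g_j\le1$, then Eq.~\eqref{eq:ref} gives $w_i(x),w_j(x)\ge1/(2en)$. Hence $\alpha^2\ge(z_i-z_j)^2/(4en)$, which proves the first claim.

For the second claim we raise the temperature in small steps. Let $T=\lceil G\log G\rceil$. For $0\le t\le T$, put
\[
s_t=e^{-t/G},\qquad P_t=p^A(s_tx),\qquad S_t=\{i:P_t(i)\ge1/(50n)\}.
\]
Then $1/(2G)\le s_T\le1/G$ and $\sum_t1/s_t\le4G^2$. By Eq.~\eqref{eq:ref} at the input $s_tx$, there is a number $m_t$ with
\begin{equation}\label{eq:level}
\sum_{i\in S_t}P_t(i)(z_i-m_t)^2\le2\alpha^2/s_t^2.
\end{equation}
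Eq.~\eqref{eq:holder} gives $P_t(i)\le n^{1/G}P_{t+1}(i)\le2P_{t+1}(i)$ for all $i$. Therefore $P_t(S_t\cap S_{t+1})\ge1-\frac1{50}-\frac2{50}\ge\frac12$, and
\begin{align*}
\frac12(m_t-m_{t+1})^2
\le{}&\sum_{i\in S_t\cap S_{t+1}}P_t(i)\big(2(z_i-m_t)^2+2(z_i-m_{t+1})^2\big)\\
\le{}&12\alpha^2/s_{t+1}^2,
\end{align*}
where the second step uses Eq.~\eqref{eq:level} and $P_t\le2P_{t+1}$. Taking square roots and summing over $t$ gives $|m_0-m_T|\le20G^2\alpha$.

Suppose $i\notin S_0$ and $g_i\le G$. Then $P_T(i)\ge1/(en)\ge P_0(i)$, and so $i\in S_T$. It follows that
\begin{align*}
\sum_{i:g_i\le G}P_0(i)(z_i-m_0)^2
\le{}&2\alpha^2+2\sum_{i\in S_T}P_T(i)(z_i-m_T)^2+2(m_T-m_0)^2\\
\le{}&KG^4\alpha^2.
\end{align*}

It remains to handle the classes with $g_i>G$. A top class $i_0$ has $P_0(i_0)\ge1/n$, so $|z_{i_0}-m_0|\le\sqrt{2n}\,\alpha$. By Eq.~\eqref{eq:rescale} and the first claim, $|z_i-m_0|\le6\sqrt n\,\alpha g_i$ for these classes. Hence
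\[
\sum_{i:g_i>G}e^{-g_i/2}(z_i-m_0)^2\le Kn^2e^{-G/4}\alpha^2\le K\alpha^2.
\]
By Lemma~\ref{lem:rescale}(a,b), the last two displays bound the variance of $z$ under $p^{A+t\Delta}(x)$ by $KG^4\alpha^2$ for every $t\in[0,1]$. Lemma~\ref{lem:basic}(a) completes the proof.
\end{proof}

\subsection{Lower Bound}\label{sec:star:lower}

If the inputs are normalized and the temperature is fixed, then no polynomial bound is possible.

\begin{proposition}\label{prop:sphere}
Let $\X$ be the unit sphere, and let $d\ge4$, $n=2d+1$, $R=d^{3/2}$ and $\epsilon=1/4$. Then goodness-of-fit testing requires $\Omega(e^{d/32})$ queries.
\end{proposition}
\begin{proof}
Let $A$ have the rows $\pm Re_1,\dots,\pm Re_d$ and one zero row. Let $B$ replace the zero row by $2\sqrt d\,\sigma$, where $\sigma$ is uniform in $\{\pm1\}^d$. At $x=\sigma/\sqrt d$, this class has probability at most $e^{-d}$ under $A$ and at least $1/2$ under $B$. So $\dist(A,B)\ge1/4$.

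Every unit input gives some unchanged class a logit of at least $d$. If $\langle\sigma,x\rangle\le\sqrt d/4$, then the changed class has logit at most $d/2$, and the two output distributions are within $e^{-d/2}$ in total variation. Under $A$ the queries are independent of $\sigma$, so each one violates this condition with probability at most $e^{-d/32}$. Coupling the answers one at a time shows that $N$ queries give advantage at most $N(e^{-d/32}+e^{-d/2})$.
\end{proof}

\subsection{Upper Bound}\label{sec:star:upper}

\begin{theorem}\label{thm:star}
For every star-shaped $\X$ and all $n,d,R,\epsilon$, the following hold.
\begin{enumerate}
\item[(a)] Goodness-of-fit testing takes at most $(n^2d+nd/\epsilon^2)\log^{O(1)}(nd/\epsilon)$ non-adaptive queries.
\item[(b)] Two-sample testing takes $\wt O(n^2d^2+nd/\epsilon^2)$ queries.
\item[(c)] Learning takes $\wt O(n^2d^2+nd^2/\epsilon^2)$ queries.
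\end{enumerate}
\end{theorem}

Theorem~\ref{thm:structure} reduces these problems to the linear functionals $\langle f,\Delta x\rangle$. Passing from a small design to all inputs can amplify a systematic error by the square root of the number of parameters \cite{lsw20}. We therefore need estimates of these functionals with almost no bias.

\begin{definition}[Measurement]
Fix a known matrix $C$. A \emph{measurement} of $B$ at $x$ with precision $N$ and bias $\beta$ is a random vector $Y$ such that every contrast $f$ at $x$ satisfies
\[
|\E\langle f,Y\rangle-\langle f,Bx\rangle|\le\beta,\qquad \Var\langle f,Y\rangle\le1/N.
\]
Different measurements use fresh queries and are independent.
\end{definition}

We replace the logarithm of a count by a harmonic number, a device known from entropy estimation \cite{g88}.

\begin{lemma}\label{lem:harmonic}
Suppose $p_i^B(x)\ge w_i(x)/8$ for all $i$, and let $N\ge50n$. Then $16N$ queries in expectation give a measurement of $B$ at $x$ with precision $N$ and bias $e^{-N/(50n)}$.
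\end{lemma}
\begin{proof}
Query $x$ a Poisson number of times, with mean $16N$. The class counts $X_i$ are independent Poisson variables with means $\lambda_i=16Np_i^B(x)$. For heavy classes, $\lambda_i\ge2Nw_i(x)\ge N/(50n)\ge1$. Let $Y_i=h(X_i)$, where $h(k)=\sum_{j=1}^k1/j$.

For a Poisson variable $X$ with mean $\lambda$, we have $\frac{\mathrm d}{\mathrm d\lambda}\E h(X)=\E\frac1{X+1}=\frac{1-e^{-\lambda}}\lambda$. Thus
\[
\E h(X)=\log\lambda+\mathrm{const}+\int_\lambda^\infty\frac{e^{-t}}t\,\mathrm dt.
\]
The difference $\log\lambda_i-(Bx)_i$ does not depend on $i$. The bias bound now follows from $\sum_if_i=0$ and $\|f\|_1\le1$. The Poisson Poincar\'e inequality $\Var h(X)\le\lambda\E(h(X+1)-h(X))^2$ (see \cite{blm13}) gives
\[
\Var h(X)\le2\lambda\E\frac1{(X+1)(X+2)}\le\frac2\lambda.
\]
Hence $\Var\langle f,Y\rangle\le\sum_if_i^2/(Nw_i(x))\le1/N$.
\end{proof}

The next two lemmas turn measurements into tests and estimates. Their proofs are in Appendices~\ref{sec:missing:test} and~\ref{sec:missing:learn}. In both lemmas $0<\alpha<1$, and every measurement used has precision at least $\alpha^{-2}$.

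\begin{lemma}[Testing]\label{lem:test}
There is a test that accepts if $\vn{B-A}{C}=0$ and rejects if $\vn{B-A}{C}>\alpha$, each with probability $0.99$. It draws $O(nd\log(nd))$ inputs in advance. At these inputs only, it uses measurements of $A$ and $B$ with bias at most $\alpha/(40\sqrt{nd})$. Their precisions sum to $O(nd\log^3(nd)/\alpha^2)$.
\end{lemma}

\begin{lemma}[Estimation]\label{lem:learn}
Suppose $\|A\|_{2\to\infty}\le R$ and $A$ lies in a known set $\mathcal K$. There is an algorithm that, with probability $1-\delta$, outputs $\wh A\in\mathcal K$ with $\vn{\wh A-A}{C}\le\alpha$. It uses measurements of $A$ with bias at most $c\alpha/(d\sqrt{n\log(ndR/\alpha)})$. Their precisions sum to $O(nd^2\log(ndR/\alpha)\log(n/\delta)/\alpha^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Let $L=\log(nd/\epsilon)$ in part (a), and let $L=\log(ndR/\epsilon)$ in parts (b) and (c). For a large constant $K$, put
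\[
\alpha_0=\frac1{KL\sqrt n},\qquad \alpha=\min\Big\{\alpha_0,\frac\epsilon{KG^2}\Big\}.
\]
If $C$ is a reference for $A$, then Theorem~\ref{thm:structure} gives
\begin{equation}\label{eq:use}
\vn{\Delta}{C}\le\alpha_0\ \Longrightarrow\ \tn{\Delta}{A}\le\gamma_0/2,\qquad
\vn{\Delta}{C}\le\alpha\ \Longrightarrow\ \dist(A,A+\Delta)<\epsilon.
\end{equation}
At precision $\alpha_0^{-2}$ or more, the bias in Lemma~\ref{lem:harmonic} is at most $\exp(-K^2L^2/50)$. This is small enough for Lemmas~\ref{lem:test} and~\ref{lem:learn}. By Eq.~\eqref{eq:ref}, the model $A$ satisfies the hypothesis of Lemma~\ref{lem:harmonic} at every input.

{\bf Finding a reference.}
Let $\X_t=2^{-t}\X$ and $t_0=\lceil\log_2(2R/\gamma_0)\rceil$. The zero matrix is a reference for $A$ on $\X_{t_0}$. Given a reference on $\X_t$, apply Lemma~\ref{lem:learn} on $\X_t$ with accuracy $\alpha_0$ and $\delta=1/(100t_0)$. By Eq.~\eqref{eq:use}, the output has $\tn{\wh A-A}{A}\le\gamma_0/2$ on $\X_t$. Doubling the input set at most doubles the top seminorm, since halving an input halves its gaps. So $\wh A$ is a reference on $\X_{t-1}$. After $t_0$ rounds and $\wt O(nd^2/\alpha_0^2)=\wt O(n^2d^2)$ queries, we have a reference on $\X$.

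{\bf Learning.}
Apply Lemma~\ref{lem:learn} once more, on $\X$ and with accuracy $\alpha$. This costs $\wt O(nd^2/\alpha^2)$ queries, and Eq.~\eqref{eq:use} proves (c).

{\bf Testing.}
For (a), take $C=A$; the values $\langle f,Ax\rangle$ are then known exactly. For (b), find a reference $C$ for $A$ as above. Draw the inputs of Lemma~\ref{lem:test}. At each of them, query $B$ a total of $Kn\log(nd)$ times, and reject if some heavy class $i$ has empirical frequency below $w_i(x)/4$.

If $\dist(A,B)=0$, then all these checks pass with probability $0.99$, by Eq.~\eqref{eq:ref} and Chernoff bounds. If $B$ violates the hypothesis of Lemma~\ref{lem:harmonic} at one of the drawn inputs, then the checks reject with probability $0.99$. Otherwise the measurements of $B$ are valid, and we run Lemma~\ref{lem:test} with accuracy $\alpha$. If $\dist(A,B)=0$, then $\vn{B-A}{C}=0$. If $\dist(A,B)\ge\epsilon$, then $\vn{B-A}{C}>\alpha$ by Eq.~\eqref{eq:use}. The checks and the test together use $O(nd\log^3(nd)/\alpha^2)$ queries. This proves (a) and (b).
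\end{proof}

\section{Energy-Constrained Inputs}\label{sec:ball}

In this section $\X$ is the unit ball. Section~\ref{sec:ball:general} states the main theorem. Section~\ref{sec:ball:lower} proves its lower bounds, and Section~\ref{sec:ball:upper} proves its upper bounds.

\subsection{General Result}\label{sec:ball:general}

\begin{theorem}\label{thm:main}
There is an absolute constant $K_0$ such that the following holds. Let $K_0\log^3n\le d\le n$, $R\ge K_0\log^2n$ and $\epsilon\le1/K_0$. Associate with goodness-of-fit testing, two-sample testing and learning the quantities
\begin{align*}
Q_{\mathrm{fit}}&=nd/\epsilon^2+n\min\{R^2,\ nd\},\\
Q_{\mathrm{two}}&=nd/\epsilon^2+n\min\{R^2/\epsilon^2,\ dR^2,\ nd^2\},\\
Q_{\mathrm{learn}}&=nd^2/\epsilon^2+nd\min\{R^2,\ nd\}.
\end{align*}
The problem associated with $Q$ has query complexity at least $Q/\log^{O(1)}n$ and at most $\wt O(\Lambda Q)$, where $\Lambda=\exp(O(\sqrt{\log n\log\log n}))$. If $R^2\ge nd$ or $\epsilon\le n^{-1/2}$, then the upper bound is $\wt O(Q)$.
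\end{theorem}

Until the theorem is proved, we assume its hypotheses. They imply that $n$ is larger than any fixed constant we need.

\subsection{Lower Bound}\label{sec:ball:lower}

Let $\rho=R/2$ and $k=\lfloor d/16\rfloor$. Choose $\ell$ so that $m=2^\ell\in(n/8,n/4]$. Then $\ell\le k$ and $\ell+2k\le d$. We use only $\ell+2k$ coordinates and write
\[
x=(u,y,y')\in\R^\ell\times\R^k\times\R^k.
\]
Each construction has $m$ \emph{marked} rows, indexed by the vectors $i\in\{\pm1\}^\ell$. Unspecified rows are zero.

To \emph{plant} $\theta$ in $A$, choose a marked row $i^*$ and a vector $\tau\in\{\pm1\}^k$ uniformly at random, and add $(0,0,\theta\tau/\sqrt k)$ to row $i^*$. Call the result $B$. If $\theta^2\le k$, then every fixed input satisfies
\begin{equation}\label{eq:plant}
\E_\tau\KL(p^A(x)\|p^B(x))\le p^A_{i^*}(x)\big(e^{\theta^2\|y'\|_2^2/(2k)}-1\big)\le\frac{\theta^2}k\,p^A_{i^*}(x)\|y'\|_2^2,
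\end{equation}
where the first step uses Lemma~\ref{lem:basic}(b) and $\cosh t\le e^{t^2/2}$.

We begin with the first term of each bound.

\begin{lemma}\label{lem:twin}
Both testing problems require $\Omega(nd/\epsilon^2)$ queries, and learning requires $\Omega(nd^2/\epsilon^2)$ queries.
\end{lemma}
\begin{proof}
Let $\theta=K\epsilon\le1$. Given vectors $\tau_i\in\{0,\pm1\}^k$, let marked row $i$ be $(\rho i/\sqrt\ell,0,\theta\tau_i/\sqrt k)$, and give it a twin row $(\rho i/\sqrt\ell,0,0)$. Consider the input $(i/\sqrt{2\ell},0,y')$ with $\|y'\|_2=1/\sqrt2$. Apart from class $i$, every class lies at least $\sqrt2\rho/\ell-1\ge\log n$ below the twin of $i$. So $i$ and its twin each have probability at least $1/13$.

Suppose two such models have $\|\tau_i-\tau_i'\|_2\ge\sqrt k/2$ for some $i$, and take $y'$ parallel to $\tau_i-\tau_i'$. The log-odds of $i$ against its twin then differ by at least $\theta/3$. Since the probabilities involved are at least $1/13$, the models are at distance at least $c\theta>2\epsilon$.

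For goodness-of-fit testing, take all $\tau_i=0$ and plant $\theta$. Under $A$ the queries are independent of $(i^*,\tau)$. By Eq.~\eqref{eq:plant} and the chain rule, the mean KL divergence after $N$ queries is at most $N\theta^2/(mk)$. Pinsker's inequality gives $N=\Omega(mk/\theta^2)$. Two-sample testing is at least as hard, because a known model can be simulated.

For learning we use Assouad's method. Draw all $mk$ signs $\tau_{ij}$ uniformly, and round the learner's output to a nearest model of this form. When the learner succeeds, at most $k/10$ signs are wrong in each row. So the expected fraction of wrong signs is at most $0.4$. Hence flipping a random sign changes the law of the transcript by at least $0.2$ in total variation, on average. By Lemma~\ref{lem:basic}(b), flipping $\tau_{ij}$ costs at most $Kp_i^A(x)\theta^2(y_j')^2/k$ in KL divergence at input $x$. These costs sum to at most $K\theta^2/k$ over all $(i,j)$. Pinsker's inequality gives $N=\Omega(mk^2/\theta^2)$.
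\end{proof}

If $R^2<d\log^5n$, then Lemma~\ref{lem:twin} already proves all three lower bounds. From now on, assume $R^2\ge d\log^5n$.

\paragraph{The decoy construction.}
We place decoy rows at the vertices of a cross-polytope, and place each marked row near a face of its own. A short input spreads the output over all classes but carries little signal. A long input exposes at most one marked row. Even that row is outnumbered by the decoys, unless the input is correlated with a secret direction.

Let $M=\lfloor n/(8\ell)\rfloor$ and $\omega=(\ell+2k)^{-1/2}$. The decoys are
\begin{itemize}
\item $M$ copies of $\rho e_a$ and $M$ copies of $-\rho e_a$ for each coordinate $a$ of $u$;
\item one copy of $\rho e_a$ and one copy of $-\rho e_a$ for each coordinate $a$ of $y$ or $y'$.
\end{itemize}
There are at most $n/2$ decoys. Marked row $i$ is
\[
\big((1-\eta)\rho\,i/\ell,\ \ b\,\sigma_i/k,\ \ 0\big),
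\]
where the $\sigma_i$ are independent and uniform in $\{\pm1\}^k$. We use two choices of parameters:
\[
\text{the \emph{plain} model: }\eta=b=0;\qquad \text{the \emph{secret} model: }\eta=n^{-1/2},\ \ b=\eta\rho+\omega^{-1}\log n.
\]
All rows have norm at most $R$, also after planting any $\theta\le2\log n$.

For $\tau\in\{\pm1\}^k$, consider the unit input $x_{i,\tau}=\omega(i,\sigma_i,\tau)$. Every decoy has logit at most $\rho\omega$, and at least $\ell M\ge n/16$ decoys attain this value. Every marked row other than $i$ has logit at most
\[
\rho\omega-2(1-\eta)\rho\omega/\ell+\log n\le\rho\omega,
\]
because $\rho\omega\ge\ell\log n$. Row $i$ has logit $\rho\omega$ in the plain model and $\rho\omega+\log n$ in the secret model. Therefore
\begin{equation}\label{eq:trigger}
p_i^A(x_{i,\tau})\le\frac{16}n\ \text{ in the plain model},\qquad \frac12\le p_i^A(x_{i,\tau})\le\frac{16}{17}\ \text{ in the secret model}.
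\end{equation}

For a general input, let $s=\rho\|x\|_\infty$, and let $Z_0(x)$ be the sum of the exponentiated logits of the decoys. Define
\[
\pi_i(x)=\frac{\exp\big((1-\eta)\rho\langle i,u\rangle/\ell+\eta s/2+1\big)}{Z_0(x)},\qquad \cost_i(x)=\pi_i(x)\big(\|y\|_2^2+\|y'\|_2^2\big).
\]
These functions do not depend on the secrets $\sigma$. Let $\delta=1/(2\log n)$, and call $x$ \emph{aligned with $i$} if $\langle\sigma_i,y\rangle>\delta\sqrt k\,\|y\|_2$. If $x$ is not aligned with $i$, then
\begin{equation}\label{eq:unaligned}
b\langle\sigma_i,y\rangle/k\le\delta\eta s+\sqrt3\,\delta\log n\le\eta s/2+1,\qquad\text{and so}\qquad p_i^A(x)\le\pi_i(x).
\end{equation}
In the plain model, $p_i^A(x)\le\pi_i(x)$ holds at every input.

\begin{lemma}\label{lem:cost}
Every input satisfies $\pi_i(x)\le K/M$ for all $i$, and $\sum_i\cost_i(x)\le W$. Here
\[
W=K\Big(\frac k{\rho^2}+\frac1n\Big)\log^5n\ \text{ in the plain model},\qquad W=K\frac k{\rho^2}\log^5n\ \text{ in the secret model}.
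\]
\end{lemma}
\begin{proof}
We have $Z_0\ge e^s$ and $Z_0\ge Me^{\rho\|u\|_\infty}$. Taking the geometric mean of these bounds with weights $\eta$ and $1-\eta$, and using $M^\eta\le e$, gives
\begin{equation}\label{eq:pi}
\pi_i(x)\le e^2e^{-\eta s/2}/M.
\end{equation}
Also $\|y\|_2^2+\|y'\|_2^2\le\min\{1,2ks^2/\rho^2\}$.

Let $i_0$ be the sign vector of $u$, with signs of zero entries chosen arbitrarily. Each $i\ne i_0$ has a coordinate $a$ with $i_au_a\le0$. Thus $\rho\langle i,u\rangle/\ell\le s(1-1/\ell)$, and $Z_0\ge e^s$ gives $\pi_i(x)\le e^{1-s/(2\ell)}$. Use this bound when $s\ge4\ell\log n$, and use Eq.~\eqref{eq:pi} otherwise. In both cases $s^2\pi_i(x)\le K(\ell\log n)^2/M$. Since $m/M\le K\ell$,
\[
\sum_{i\ne i_0}\cost_i(x)\le K\ell^3(\log n)^2\,k/\rho^2.
\]
For the remaining row, Eq.~\eqref{eq:pi} gives $\cost_{i_0}(x)\le K\ell/n$. In the secret model it also gives $\cost_{i_0}(x)\le Kk/(M\eta^2\rho^2)\le K\ell k/\rho^2$.
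\end{proof}

The next lemma says that an adaptive algorithm is slow to find an aligned input for a typical row.

\begin{lemma}\label{lem:search}
In the secret model, let
\[
N_0=\frac{c\,\delta^2mk^3}{Wb^2}.
\]
Then $N_0\ge nd\min\{R^2,nd\}/\log^{O(1)}n$. Suppose an algorithm makes $N\le N_0$ queries, and let $i^*$ be an independent uniform marked row. Then the probability that some query is aligned with $i^*$ is at most $1/50$.
\end{lemma}
\begin{proof}
We have $\rho^2/n\le b^2\le K(\rho^2/n+k\log^2n)$. This gives the lower bound on $N_0$, and also $N_0\le n^4$.

Say that row $i$ is \emph{over budget} if the sum of $\cost_i$ over all queries exceeds $100NW/m$. By Lemma~\ref{lem:cost}, at most $m/100$ rows are over budget in any run. So $i^*$ is over budget with probability at most $1/100$. Now fix $i$, and fix all the secrets other than $\sigma_i$. Stop the algorithm just before any query that would put row $i$ over budget. This rule does not use $\sigma_i$. It suffices to show that the stopped algorithm makes a query aligned with $i$ with probability at most $1/100$.

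Change the model by replacing the term $b\langle\sigma_i,y\rangle/k$ in the logit of class $i$ with
\[
\min\{b\langle\sigma_i,y\rangle/k,\ \eta s/2+1\}.
\]
By Eq.~\eqref{eq:unaligned}, this affects only the answers to aligned queries. Hence it does not affect the probability of making such a query. In the changed model, class $i$ has probability at most $\pi_i(x)$ at every input, whatever $\sigma_i$ is.

Let $\Pi$ be the transcript of the stopped algorithm in the changed model, and let $P_{\sigma_i}$ be its law given $\sigma_i$. Let $\sigma_i^{(j)}$ be $\sigma_i$ with coordinate $j$ flipped. This flip moves one logit by at most $2b|y_j|/k$. Therefore
\begin{align*}
I(\sigma_i;\Pi)
\le{}&\sum_{j=1}^kI\big(\sigma_{ij};\Pi\mid(\sigma_{ij'})_{j'\ne j}\big)\\
\le{}&\sum_{j=1}^k\E\KL\big(P_{\sigma_i}\,\|\,P_{\sigma_i^{(j)}}\big)\\
\le{}&\frac{2b^2}{k^2}\cdot\frac{100NW}m\\
\le{}&200c\,\delta^2k,
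\end{align*}
where the first step uses independence of the coordinates, the second uses convexity of the KL divergence, the third uses the chain rule, Lemma~\ref{lem:basic}(b) and the budget, and the last uses $N\le N_0$.

If $\Pi$ were independent of $\sigma_i$, then Hoeffding's inequality would bound the probability of an aligned query by $Ne^{-\delta^2k/2}\le e^{-\delta^2k/4}$. Here we used $N\le n^4$ and $d\ge K_0\log^3n$. By Fano's inequality, the true probability is at most $800c+4\log2/(\delta^2k)\le1/100$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:twin}, only the second term of each bound remains. Let $N$ be the number of queries of a successful algorithm.

{\bf Goodness-of-fit testing.}
Let $A$ be the plain model, and plant $\theta=\log n/(\omega\sqrt k)\le2\log n$. At $x_{i^*,\tau}$, the logit of class $i^*$ rises by $\log n$. Its probability rises from at most $16/n$ to at least $1/2$, so $\dist(A,B)\ge\epsilon$. By Eq.~\eqref{eq:plant} and Lemma~\ref{lem:cost}, the mean KL divergence between the transcripts is at most $NW\theta^2/(mk)$. Hence
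\[
N\ge\frac{cmk}{W\theta^2}\ge\frac{n\min\{R^2,nd\}}{\log^{O(1)}n}.
\]

{\bf Learning.}
Let $A$ be the secret model. After the learner outputs $\wh A$, make one more query $x_i$ for each marked row $i$, chosen to maximize $p_i^{\wh A}$. If $\dist(A,\wh A)\le\epsilon$, then Eq.~\eqref{eq:trigger} gives
\[
p_i^A(x_i)\ge1/2-2\sqrt2\,\epsilon>K/M\ge\pi_i(x_i).
\]
By Eq.~\eqref{eq:unaligned}, each $x_i$ is then aligned with $i$. Lemma~\ref{lem:search} forces $N+m>N_0$. Since $N=\Omega(m)$ by Lemma~\ref{lem:twin}, we get $N=\Omega(N_0)$.

{\bf Two-sample testing.}
Let $A$ be the secret model, and plant $\theta=K\epsilon\le1$ to get $B$. At $x_{i^*,\tau}$, the logit of class $i^*$ rises by $\theta\omega\sqrt k\in[\theta/2,\theta]$. By Eq.~\eqref{eq:trigger}, $\dist(A,B)\ge c\theta\ge\epsilon$. We compare the instances $(A,A)$ and $(A,B)$.

Suppose $N\le N_0$. Given $(\sigma,i^*,\tau)$, stop the tester at its first query aligned with $i^*$, before that query is answered. On $(A,A)$ the tester only queries $A$, so Lemma~\ref{lem:search} shows that it is stopped with probability at most $1/50$. Its advantage is therefore at most $1/50$ plus the mean total variation distance between the stopped transcripts.

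Every answered query satisfies Eq.~\eqref{eq:unaligned} for $i^*$. Let $x_1,\dots,x_N$ be the queries of the unstopped run on $(A,A)$. They are independent of $(i^*,\tau)$, and the stopping rule does not involve $\tau$. So Eq.~\eqref{eq:plant} bounds the mean KL divergence between the stopped transcripts by
\[
\frac{\theta^2}k\E\sum_{t\le N}\cost_{i^*}(x_t)\le\frac{NW\theta^2}{mk}.
\]
By Pinsker's inequality,
\[
N\ge\min\Big\{N_0,\frac{cmk}{W\theta^2}\Big\}\ge\frac{n\min\{dR^2,\ nd^2,\ R^2/\epsilon^2\}}{\log^{O(1)}n}.\qedhere
\]
\end{proof}

Adaptivity does not help in binary testing \cite{gsy25}, and Theorem~\ref{thm:star}(a) does not use it. For two-sample testing, it improves the dependence on $R$ from polynomial to polylogarithmic.

\begin{proposition}\label{prop:nonadaptive}
Under the hypotheses of Theorem~\ref{thm:main}, every non-adaptive two-sample tester makes at least $\min\{nR^2/(\epsilon^2\log^{O(1)}n),\ \exp(cd/\log^2n)\}$ queries.
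\end{proposition}
\begin{proof}
If $R^2<d\log^5n$, use Lemma~\ref{lem:twin}. Otherwise repeat the last argument. Non-adaptive queries are independent of $\sigma$, so the tester is stopped with probability at most $Ne^{-\delta^2k/2}$. This bound takes the place of Lemma~\ref{lem:search}.
\end{proof}

\subsection{Upper Bound}\label{sec:ball:upper}

To improve on Theorem~\ref{thm:star} for moderate $R$, we need two more tools. The first uses short random inputs, at which all classes are visible together.

\begin{lemma}\label{lem:hot}
Let $\bar R^2=\max\{R^2,d\}$ and $0<\gamma<1$. Each of the following can be done with success probability $0.99$.
\begin{enumerate}
\item[(a)] Distinguish $\dist(A,B)=0$ from $\rn{B-A}\ge\gamma$, using $\wt O(n\bar R^2/\gamma^2)$ queries to the two models.
\item[(b)] Find $C$ with $\rn{C-A}\le\gamma$, using $\wt O(nd\bar R^2/\gamma^2)$ queries to $\Softmax_A$.
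\end{enumerate}
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_d$ be a uniformly random orthonormal basis, and let $r=\sqrt d/(K\bar R\sqrt{\log n})\le1$. By concentration on the sphere, with probability $0.999$ all logits at all inputs $rv_l$ lie in $[-1,1]$. Every class then has probability at least $e^{-2}/n$. So $Kn\log n/\zeta^2$ queries at $rv_l$ estimate all logit differences there to within $\zeta$, except with probability $n^{-3}$.

Take $\zeta=c\gamma r/\sqrt d$. For (b), use all $d$ inputs to estimate each $A_i-A_1$ to within $\sqrt d\,\zeta/r\le\gamma/2$ in Euclidean norm. For (a), use only $rv_1$, and reject if the two estimates of some logit difference are more than $2\zeta$ apart. This works because, for small $c$, a fixed vector $a$ with $\|a\|_2\ge\gamma$ has $|\langle a,rv_1\rangle|>4\zeta$ with probability $0.999$.
\end{proof}

Lemma~\ref{lem:harmonic} needs $\Omega(n)$ queries at each input, which alone costs about $n^2d$ in Lemma~\ref{lem:test}. The second tool removes this minimum. Its proof is in Appendix~\ref{sec:missing:extra}.

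\begin{lemma}\label{lem:extra}
There is $\gamma_1\le\gamma_0$ with $\gamma_1^{-2}\le\Lambda$ such that the following holds. If $C$ is known and $\rn{B-C}\le\gamma_1$, then for every input $x$ and every $N\ge1$, at most $\Lambda N$ queries in expectation give a measurement of $B$ at $x$ with precision $N$ and bias $n^{-10}$.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Since $\dist(A,B)\le\rn{B-A}$, Lemma~\ref{lem:hot}(a) solves two-sample testing with
\begin{equation}\label{eq:direct}
\wt O(n\bar R^2/\epsilon^2)
\end{equation}
queries. We distinguish three cases.

{\bf Case 1: $R^2\ge nd$.}
Theorem~\ref{thm:star} and Eq.~\eqref{eq:direct} give all three bounds.

In the other two cases $R^2<nd$, so $Q_{\mathrm{two}}=nd/\epsilon^2+nR^2\min\{\epsilon^{-2},d\}$. By Eq.~\eqref{eq:direct}, it suffices to give a two-sample tester for $R^2\ge d$ whose cost is about $nd/\epsilon^2+ndR^2$.

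{\bf Case 2: $R^2<nd$ and $\epsilon\le n^{-1/2}$.}
Here $n\le\epsilon^{-2}$, so Theorem~\ref{thm:star} gives the bounds for goodness-of-fit testing and learning. For two-sample testing, find a reference by Lemma~\ref{lem:hot}(b) with $\gamma=\gamma_0$. Then run the testing step in the proof of Theorem~\ref{thm:star}. The total cost is $\wt O(ndR^2+nd/\epsilon^2)$.

{\bf Case 3: $R^2<nd$ and $\epsilon>n^{-1/2}$.}
For goodness-of-fit testing, let $C=A$. For the other two problems, use Lemma~\ref{lem:hot}(b) to find $C$ with $\rn{C-A}\le\gamma_1/2$. In either case $C$ is a reference for $A$. In the testing problems, also run Lemma~\ref{lem:hot}(a) with $\gamma=\gamma_1/2$, and reject if it does. We may then assume $\rn{B-A}\le\gamma_1/2$.

Lemma~\ref{lem:extra} now provides measurements of both models. Let $\alpha=\epsilon/(KG^2)$. Since $d,R\le n$ and $\epsilon>n^{-1/2}$, the bias $n^{-10}$ is small enough for Lemmas~\ref{lem:test} and~\ref{lem:learn}. For testing, apply Lemma~\ref{lem:test}. For learning, apply Lemma~\ref{lem:learn} with $\mathcal K=\{A':\rn{A'-C}\le\gamma_1/2\}$. The differences $B-A$ and $\wh A-A$ have top seminorm at most $\gamma_1\le\gamma_0$, so correctness follows from Theorem~\ref{thm:structure}. The three costs are $\wt O(\Lambda)$ times
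\[
n\bar R^2+nd/\epsilon^2,\qquad nd\bar R^2+nd/\epsilon^2,\qquad nd\bar R^2+nd^2/\epsilon^2,
\]
as required.
\end{proof}

The algorithms above choose their inputs by solving non-convex problems, and we make no claim about their running time. With somewhat more queries, convex optimization is enough. The next theorem holds for all $n,d,R,\epsilon$ and is proved in Appendix~\ref{sec:missing:poly}.

\begin{theorem}\label{thm:poly}
On the unit ball, learning can be solved with $\wt O(n^2d^3/\epsilon^2)$ queries and $\mathrm{poly}(n,d,1/\epsilon,\log R)$ real operations, counting exponentials and square roots as operations.
\end{theorem}

\section{Discussion}\label{sec:discussion}

\paragraph{Practical Implications.}
Consider an LLM whose backbone is known and whose output layer is in doubt. A prompt $q$ at temperature $T\ge1$ sends the input $\phi(q)/T$ to that layer, where $\phi(q)$ is the final hidden state. After rescaling and taking the closure, these inputs form a star-shaped set. Theorem~\ref{thm:star} then says that polynomially many sampled tokens certify the next-token distribution for every prompt, including prompts that are never queried. This concerns the number of queries; finding the right prompts may be computationally hard. Proposition~\ref{prop:sphere} shows that the guarantee can fail if the temperature is fixed.

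\paragraph{Technical Novelty.}
It is known that a token inside the convex hull of the other tokens has limited probability \cite{dkd20}. The decoy construction turns this effect into a query lower bound. It gives each of $\Theta(n)$ classes a separate face, and makes each observation on that face cost about $n$ samples. Lemma~\ref{lem:search} adds up the search costs of the different classes. The main point there is that the budgets $\cost_i$ do not depend on the secrets, so an adaptive algorithm can be analyzed one class at a time.

The upper bounds use the temperature in three ways. Theorem~\ref{thm:structure} uses it to discard all rare classes. Annealing uses it to reach weights of size $R$ in about $\log R$ rounds. Lemma~\ref{lem:extra} uses it to sample from models that lie between a known model and an unknown one, and then to cancel the nonlinearity of the softmax by extrapolation.

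\section{Conclusion and Future Directions}\label{sec:conclusion}

We determined the query complexity of goodness-of-fit testing, two-sample testing and learning for softmax models, as a function of the number of classes, the dimension, the energy and the accuracy. For softmax models, this answers the two testing questions posed in \cite{gsy25}.

Several questions remain. The bounds differ by a factor $n^{o(1)}$ when $R^2<nd$ and $\epsilon>n^{-1/2}$. The lower bounds do not cover $d\ll\log^3n$, $d>n$ or $R\ll\log^2n$, where the rates may be different. We do not know whether the optimal query bounds can be attained in polynomial time. Finally, we have not treated the leverage score models of \cite{gsy25}, whose log-probabilities are not linear in the parameters up to normalization.

\begin{thebibliography}{99}

\bibitem{aps11} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

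\bibitem{blm13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{cpd+24} N. Carlini et al. Stealing part of a production language model. \emph{ICML}, 2024.

\bibitem{cdvv14} S.-O. Chan, I. Diakonikolas, P. Valiant and G. Valiant. Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}, 2014.

\bibitem{ckns15} K. Chaudhuri, S. Kakade, P. Netrapalli and S. Sanghavi. Convergence rates of active learning for maximum likelihood estimation. \emph{NeurIPS}, 2015.

\bibitem{cb23} Y. Chen and G. Biros. FIRAL: An active learning algorithm for multinomial logistic regression. \emph{NeurIPS}, 2023. arXiv:2409.07379.

\bibitem{cgk+26} F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

\bibitem{dkd20} D. Demeter, G. Kimmel and D. Downey. Stolen probability: A structural weakness of neural language models. \emph{ACL}, 2020.

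\bibitem{glg25} I. Gao, P. Liang and C. Guestrin. Model equality testing: Which model is this API serving? \emph{ICLR}, 2025.

\bibitem{g17} O. Goldreich. \emph{Introduction to Property Testing}. Cambridge University Press, 2017.

\bibitem{g88} P. Grassberger. Finite sample corrections to entropy and dimension estimates. \emph{Physics Letters A}, 128:369--373, 1988.

\bibitem{gsy25} Y. Gu, Z. Song and J. Yin. Binary hypothesis testing for softmax models and leverage score models. \emph{ICML}, 2025. First posted on arXiv in May 2024.

\bibitem{hs16} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{jjmn21} K.-S. Jun, L. Jain, B. Mason and H. Nassif. Improved confidence bounds for the linear logistic model and applications to linear bandits. arXiv:2011.11222, 2020.

\bibitem{kw60} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

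\bibitem{lsw20} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.

\bibitem{lrr13} R. Levi, D. Ron and R. Rubinfeld. Testing properties of collections of distributions. \emph{Theory of Computing}, 9:295--347, 2013.

\bibitem{mjj22} B. Mason, K.-S. Jun and L. Jain. An experimental design approach for regret minimization in logistic bandits. arXiv:2202.02407, 2022.

\bibitem{p08} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}, 54:4750--4755, 2008.

\bibitem{pw25} Y. Polyanskiy and Y. Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.

\bibitem{rhjr24} N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. \emph{Annals of Statistics}, 52, 2024.

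\bibitem{tzj+16} F. Tram\`er, F. Zhang, A. Juels, M. K. Reiter and T. Ristenpart. Stealing machine learning models via prediction APIs. \emph{USENIX Security}, 2016.

\bibitem{zpww26} J. Zhang, Y. Peng, Y. Wang and S. Wang. One character at a time: Frustratingly simple and cost-efficient black-box model equality testing. arXiv:2612.11470, 2026.

\end{thebibliography}

\appendix

\begin{center}
\textbf{\LARGE Appendix}
\end{center}

\paragraph{Roadmap.}
Appendix~\ref{sec:missing:test} proves the testing lemma, and Appendix~\ref{sec:missing:learn} proves the estimation lemma. Appendix~\ref{sec:missing:extra} constructs measurements by extrapolation. Appendix~\ref{sec:missing:poly} gives the polynomial-time learner.

\section{Missing Proofs}\label{sec:missing}

\subsection{Testing from Measurements}\label{sec:missing:test}

We use the Kiefer--Wolfowitz theorem \cite{kw60} in the following form. Every finite set $\mathcal A\subset\R^D$ carries a distribution $\mu$ such that
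\[
\max_{a\in\mathcal A}\langle a,\Delta\rangle^2\le D\E_{a\sim\mu}\langle a,\Delta\rangle^2\qquad\text{for all }\Delta.
\]
For a bounded infinite set, passing to a fine net gives the same statement with $2D$ in place of $D$. We combine this with Levin's work investment strategy (see \cite{g17}).

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $D=nd$ and $J=\lceil\log_2(4D)\rceil$. Let $\mathcal A$ be the set of matrices $fx^\top$, where $x\in\X$ and $f$ is a contrast at $x$. Take $\mu$ as above. For $\Delta=B-A$, put $U=\sup_{a\in\mathcal A}\langle a,\Delta\rangle^2=\vn{\Delta}{C}^2$.

For each $j\in[J]$, the test draws $\lceil KDJ2^{-j}\rceil$ elements $a$ from $\mu$. For each of them, it estimates $\langle a,\Delta\rangle$ by the median of $K\log D$ differences of measurements with precision $K2^j/\alpha^2$. It rejects if some estimate at level $j$ exceeds $\frac12\alpha2^{-j/2}$ in absolute value. The precisions sum to $O(D\log^3D/\alpha^2)$.

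The bias of a difference is at most $\alpha/(20\sqrt D)\le\frac16\alpha2^{-j/2}$. By Chebyshev's inequality and a union bound over the medians, with probability $0.995$ every estimate at every level $j$ is accurate to within $\frac13\alpha2^{-j/2}$. On this event the test accepts if $U=0$.

Now suppose $U>\alpha^2$, and let $\mu_j=\mu\{a:\langle a,\Delta\rangle^2>2^{-j}U\}$. Then
\[
\frac1{2D}\le\frac{\E_\mu\langle a,\Delta\rangle^2}U\le\frac1{4D}+\sum_{j=1}^J2^{1-j}\mu_j.
\]
So $\mu_j\ge2^j/(8DJ)$ for some $j$. With probability $0.995$, level $j$ draws an element with $|\langle a,\Delta\rangle|>\alpha2^{-j/2}$. If its estimate is accurate, the test rejects.
\end{proof}

\subsection{Estimation from Measurements}\label{sec:missing:learn}

The design below is built by the determinant-doubling argument familiar from linear bandits \cite{aps11}. The last step adapts the median trick for normed spaces \cite{hs16}.

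\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Let $D=nd$, $N=120d/\alpha^2$ and $\lambda=1/(NnR^2)$.

For each $x$, consider the zero-sum vectors supported on the heavy classes, with the inner product $\sum_if_if_i'/w_i(x)$. Choose an orthonormal basis $f_1,f_2,\dots$ of this space, and define the linear map $U_x\Delta=(\langle f_l,\Delta x\rangle)_l$. Let $F_x=U_x^\top U_x$. Then $\langle\Delta,F_x\Delta\rangle=V_x(\Delta x)\le\|\Delta\|_F^2$. Writing $v_{ij}(x)=(e_i-e_j)x^\top\in\R^D$, the pairwise formula for a variance gives
\begin{equation}\label{eq:pairs}
F_x=\sum_{i<j}\frac{w_i(x)w_j(x)}{\sum_lw_l(x)}\,v_{ij}(x)v_{ij}(x)^\top.
\end{equation}

{\bf The design.}
Start with $\Sigma=\lambda I_D$. While some input $x$ has $\tr(\Sigma^{-1}F_x)>1$, record $x$ and add $F_x$ to $\Sigma$. Each step at least doubles $\det\Sigma$, and $\Sigma\preceq(\lambda+T)I_D$ after $T$ steps. Hence $T\le D\log_2(1+T/\lambda)$, so the process stops after $T=O(D\log(ndR/\alpha))$ steps. Let $x_1,\dots,x_T$ be the recorded inputs. At the end,
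\begin{equation}\label{eq:design}
\tr(\Sigma^{-1}F_x)\le1\qquad\text{for all }x\in\X.
\end{equation}

{\bf One estimate.}
Measure $A$ at each $x_t$ with precision $N$ and bias $\beta$. In the chosen basis, the result is $Y_t=U_{x_t}A+b_t+\xi_t$. Here $b_t$ is deterministic with $\|b_t\|_2\le\beta$, and the $\xi_t$ are independent and centered, with covariance at most $1/N$ times the identity. The assumption on the bias gives $T\beta^2\le1/N$. The ridge estimate $\wt A=\Sigma^{-1}\sum_tU_{x_t}^\top Y_t$ has error
\[
\wt A-A=\Sigma^{-1}\Big(-\lambda A+\sum_tU_{x_t}^\top b_t+\sum_tU_{x_t}^\top\xi_t\Big).
\]
For any $v\in\R^D$, apply Cauchy--Schwarz to the deterministic part and independence to the random part. This gives
\begin{equation}\label{eq:mse}
\E\langle v,\wt A-A\rangle^2\le\langle v,\Sigma^{-1}v\rangle\Big(\lambda\|A\|_F^2+T\beta^2+\frac1N\Big)\le\frac3N\langle v,\Sigma^{-1}v\rangle.
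\end{equation}
For $i<j$, let $\Gamma_{ij}$ be the positive definite $d\times d$ matrix with $x^\top\Gamma_{ij}x=\langle v_{ij}(x),\Sigma^{-1}v_{ij}(x)\rangle$ for all $x\in\R^d$. Define the seminorm $|\Delta|_{ij}=\|\Gamma_{ij}^{-1/2}(\Delta_i-\Delta_j)^\top\|_2$. Eq.~\eqref{eq:mse} gives $\E|\wt A-A|_{ij}^2\le3d/N$. So for each pair, with probability $0.9$,
\[
|\wt A-A|_{ij}\le r,\qquad\text{where }r=\sqrt{30d/N}.
\]

{\bf Combining estimates.}
Compute $K\log(n/\delta)$ independent estimates. Output any $\wh A\in\mathcal K$ with the following property: for every pair $i<j$, it is within $r$ of more than half of the estimates in $|\cdot|_{ij}$. With probability $1-\delta$, the matrix $A$ has this property. On that event $\wh A$ exists. Since two majorities intersect, $|\wh A-A|_{ij}\le2r$ for every pair. For every input $x$,
\begin{align*}
V_x((\wh A-A)x)
\le{}&4r^2\sum_{i<j}\frac{w_i(x)w_j(x)}{\sum_lw_l(x)}\,x^\top\Gamma_{ij}x\\
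={}&4r^2\tr(\Sigma^{-1}F_x)\\
\le{}&\alpha^2,
\end{align*}
where the first step uses Eq.~\eqref{eq:pairs} and Cauchy--Schwarz, the second uses Eq.~\eqref{eq:pairs} again, and the third uses Eq.~\eqref{eq:design}. The precisions sum to $O(TN\log(n/\delta))$.
\end{proof}

\subsection{Measurements by Extrapolation}\label{sec:missing:extra}

The proof combines rejection sampling with Richardson extrapolation.

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
Let $J=\lceil\sqrt{\log n/\log\log n}\,\rceil$ and $\gamma_1=n^{-11/J}/(22G)$. Write $p=p^C(x)$ and $g_i=g_i^C(x)$. Let $z_i=((B-C)x)_i-((B-C)x)_1$, so that $\|z\|_\infty\le\gamma_1$. Define
\[
q_i(s)=\frac{p_ie^{sz_i}}{\sum_lp_le^{sz_l}}.
\]

{\bf Sampling from $q(s)$.}
Let $s\in[1-1/G,1]$. Query $B$ at $sx$, and keep the answer $i$ with the known probability $e^{-(1-s)g_i}$. A kept answer has probability proportional to
\[
e^{s(-g_i+z_i)}e^{-(1-s)g_i}=e^{-g_i+sz_i},
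\]
so its law is $q(s)$. By Eq.~\eqref{eq:holder} for $C$, an answer is kept with probability at least $e^{-2\gamma_1}n^{-1/G}\ge1/4$.

{\bf Extrapolating to $s=0$.}
For a contrast $f$, let $\varphi(s)=\sum_if_iq_i(s)/p_i$. Since $\sum_if_i=0$,
\[
\varphi'(0)=\langle f,z\rangle=\langle f,Bx\rangle-\langle f,Cx\rangle.
\]
For complex $s$ with $|s|\le1/(2\gamma_1)$, we have $|e^{sz_i}|\le2$ and $\mathrm{Re}\,e^{sz_i}\ge1/2$. So $\varphi$ is analytic on this disk, and $|\varphi|\le4\|f\|_1\le4$ there. By Cauchy's estimates, $\varphi$ differs on $[0,1]$ from its Taylor polynomial of degree $J$ at $0$ by at most $4(2\gamma_1)^J$.

Take the nodes $s_j=1-j/(GJ)$ for $0\le j\le J$. Let $a_j$ be the derivative at $0$ of the $j$-th Lagrange basis polynomial. Then $\sum_ja_jP(s_j)=P'(0)$ for every polynomial $P$ of degree at most $J$, and
\[
\sum_{j=0}^J|a_j|\le\sum_{j=0}^J\frac{J(GJ)^J}{j!\,(J-j)!}\le J(2eG)^J\le(11G)^J.
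\]
Consequently,
\begin{equation}\label{eq:extra-bias}
\Big|\sum_ja_j\varphi(s_j)-\varphi'(0)\Big|\le4(22G\gamma_1)^J=4n^{-11}\le n^{-10}.
\end{equation}

{\bf The measurement.}
Draw $N'=\lceil2(11G)^{2J}N\rceil$ samples from each $q(s_j)$, and let $\wh q(s_j)$ be their empirical distribution. Output
\[
Y_i=(Cx)_i+\sum_ja_j\wh q_i(s_j)/p_i.
\]
Eq.~\eqref{eq:extra-bias} bounds the bias. For $i\sim q(s_j)$, the variable $f_i/p_i$ has second moment at most $e^{2\gamma_1}\sum_if_i^2/p_i\le2$. Hence $\Var\langle f,Y\rangle\le2\sum_ja_j^2/N'\le1/N$. The expected number of queries is at most $4(J+1)N'$. Both $(J+1)(11G)^{2J}$ and $\gamma_1^{-2}$ are $\exp(O(\sqrt{\log n\log\log n}))$, which completes the proof.
\end{proof}

\subsection{Learning in Polynomial Time}\label{sec:missing:poly}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We follow the annealing scheme in the proof of Theorem~\ref{thm:star}, and replace Lemma~\ref{lem:learn} by an efficient step. Let $\gamma=\min\{\gamma_0/2,\ \epsilon/(KG)\}$. Given a reference $C$ on the ball $\X_t$ with $\|C\|_{2\to\infty}\le2R$, the step returns $\wh A$ with $\|\wh A\|_{2\to\infty}\le2R$ and $\tn{\wh A-A}{A}\le\gamma$ on $\X_t$. Run it for $t=t_0,\dots,0$. By Lemma~\ref{lem:rescale}(c), the last output is within distance $\epsilon$ of $A$.

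We use the notation of Appendix~\ref{sec:missing:learn}, now with
\[
N=Knd^2\gamma^{-2}\log(ndR/\epsilon).
\]
Measurements come from Lemma~\ref{lem:harmonic}, and their bias satisfies $T\beta^2\le1/N$. For $i<j$, define the convex set
\[
\mathcal C_{ij}=\{x\in\X_t:\ g_i^C(x)\le2,\ g_j^C(x)\le2\}.
\]
By Eq.~\eqref{eq:rescale}, $g_i^A(x)\le1$ implies $g_i^C(x)\le1+2\gamma_0\le2$. So the sets $\mathcal C_{ij}$ contain all inputs that enter the top seminorm for the corresponding pairs. On $\mathcal C_{ij}$ we have $w_i(x),w_j(x)\ge e^{-2}/n$, and therefore
\[
\tr(\Sigma^{-1}F_x)\ge x^\top\Gamma_{ij}x/(15n).
\]

To build the design, factor $\Gamma_{ij}=L^\top L$ for each pair. Maximize each of the $2d$ linear functions $\pm(Lx)_l$ over $\mathcal C_{ij}$ to additive error $1$. If one of the points found has $x^\top\Gamma_{ij}x>15n$, add it to the design and repeat. Each addition at least doubles $\det\Sigma$, so $T=\wt O(nd)$ as before. When no such point is found, $x^\top\Gamma_{ij}x\le Knd$ holds throughout $\mathcal C_{ij}$, for every pair.

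Compute $K\log(nt_0)$ independent ridge estimates. With probability $1-1/(100(t_0+1))$, for every pair, more than half of them are within $r=\sqrt{30d/N}$ of $A$ in $|\cdot|_{ij}$. For each pair, select an estimate that is within $2r$ of more than half of the estimates. It is within $3r$ of $A$. Then find $\wh A$ with $\|\wh A\|_{2\to\infty}\le2R$ that is within $4r$ of the selected estimate for every pair. This is a convex feasibility problem, and $A$ satisfies it with slack. We get $|\wh A-A|_{ij}\le7r$ for all pairs, and hence
\[
\tn{\wh A-A}{A}\le7r\sqrt{Knd}\le\gamma.
\]

Each convex set used here has an explicit separation oracle. Each also contains a ball, and is contained in a ball, whose radii have logarithms of size $O(\log(ndR/\epsilon))$. The ellipsoid method therefore solves all these problems with polynomially many operations. The total number of queries is $\wt O(TN)=\wt O(n^2d^3/\epsilon^2)$.
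\end{proof}

\end{document}
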